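# Defending a Corpus the Attacker Mostly Wrote: Optimal Bounds for Epistemic Bias Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker can shift the stance of a retrieval-augmented language model without lying, by publishing a one-sided selection of ordinary passages. We determine, up to constant factors, how much of this bias a defense can remove.

The honest corpus consists of $N$ passages from an arbitrary unknown distribution. The attacker draws $JN$ more, inspects the corpus and the defense, and publishes any subset. With $\lambda=\log J/\log N$, the smallest achievable worst-case shift of a $d$-dimensional stance embedding is
$$\Theta\big(\min\{1,\ \sqrt d\,\lambda,\ \sqrt\lambda\}\big).$$
This holds for the retrieved passages and for the answer of an arbitrary generator. Bias can therefore be driven to zero on every polarization axis at once exactly when $J=N^{o(1)}$, a range in which the attacker may supply almost the whole corpus. For a known axis we also find the optimal bias under any budget of generator calls. An arbitrary generator requires exponentially many calls in the context length, while a monotone generator requires none.

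## I. Introduction

A retrieval-augmented generation (RAG) system answers a question by showing a language model a few passages from a corpus. Anyone who can add to the corpus can influence the answer [2], [3].

Wu and Saxena [1] showed that this needs no false statement. Their *epistemic bias injection* (EBI) attack generates plausible passages, selects one with an extreme stance, and publishes variants of it. They measure stance by a *polarization score* (PS), the projection of an embedding on a topic's axis. Bias is the difference between the system's PS with and without the injection, so the definition needs no notion of a neutral answer.

**What remains open.** Wu and Saxena ask whether a defense can defeat EBI, and propose a filter, BiasDef. Its zero-error guarantee assumes that every injected passage outranks every honest one, which an adaptive attacker need not respect. Certified defenses instead rely on agreement among passages. That fails once the attacker holds a majority, and truthful passages are cheap to produce.

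**Our approach.** We make no attempt to identify injected passages. Selection can multiply the frequency of a viewpoint by about $J$, whereas frequencies in the corpus range from $1/N$ to $1$. On a logarithmic scale the attacker moves a distance $\log J$ within a range of length $\log N$. A defense that spreads its decision over the whole range loses only the ratio of the two. The difficulty is to achieve this without knowing the axis, and for a generator that combines passages in an arbitrary way.

**Contributions.** We also allow $m$ completely arbitrary passages. Throughout,
$$n=\frac{N}{m+1},\qquad \lambda=\frac{\log J}{\log n},\qquad \Phi_d(x)=\min\{1,\ \sqrt d\,x,\ \sqrt x\}.$$

- We give a defense, CapDef, with bias $O(\Phi_d(\lambda))$ for every topic, generator and adaptive selection strategy. It does not know $J$. The bound does not grow with the context length $k\le n^{1/16}$.
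- We prove that no defense does better, in any dimension.
- For a known axis, we determine the trade-off between bias and generator calls.
- We determine how far a robust retriever must depart from proportional representation.

**Table I.** Optimal worst-case bias. Each bias entry is tight up to absolute constants.

| Protected quantity | Axis | Generator calls | Bias |
|---|---|---|---|
| Retrieved passages | unknown, in $\mathbb R^d$ | none | $\Phi_d(\lambda)$ |
| Answer of any generator | unknown, in $\mathbb R^d$ | $n^{k/4}$ or more | $\Phi_d(\lambda)$ |
| Answer of any generator | known | $Q$ | $\min\{1,\lambda+k\log J/\log Q\}$ |
| Answer of a monotone generator | known | none | $\min\{1,\lambda\}$ |

## II. Background and Related Work

### A. Defenses for RAG

RobustRAG [4] certifies answers when few retrieved passages are corrupted. PRA-RAG [5] and RAGSentinel [6] give later certificates based on aggregation and consensus. Against arbitrary passages, no guarantee of vanishing bias can survive a dishonest majority. We use the constraint that distinguishes EBI, namely that the injected passages are individually ordinary.

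The closest practical defense is that of Yang et al. [7], who fill the context by a fixed quota of supporting, opposing and neutral passages and evaluate this empirically. A quota needs known stance classes. It also jumps when the attacker supplies a class that was absent from the honest corpus.

### B. Selection Bias and Stability

The closest statistical model is realizable contamination [8], in which observed and true densities have bounded ratio. There a Gaussian mean can be recovered from the tails at a logarithmic rate [8]–[10]. For arbitrary distributions the mean is not identifiable. We show that counterfactual stability is still achievable.

Iverson et al. [11] study a counterfactual sensitivity for accurate Gaussian mean estimators when a fraction of the sample is changed. Larsen et al. [12] study correctly labeled insertions in classification. Wagman and Conitzer [13] resist fake votes by making the outcome respond slowly to vote counts, an idea that our defense shares.

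### C. Borrowed Tools

For one passage, our sets $Z_t$ are zonoid trimmed regions [14]. For several passages, the caps resemble Santha–Vazirani sources [15]. The potential is Moreau's [16]. Telescoping along nested convex sets, and the factor $\sqrt d$, are familiar from the Steiner point and convex body chasing [17], [18]. Subsampling against adaptive adversaries appears in [19]. Our first lower bound uses Assouad's hypercube method [20].

## III. Threat Model and Attack Goals

### A. Quantifying the Stance of a Context

Fix a query. Passages are strings, and $\mathcal X$ is the set of all strings. A *corpus* is a multiset of passages, thought of as those relevant enough to be used. A *context* is an ordered list of $k$ different entries of the corpus.

A *stance map* is any function $G:\mathcal X^k\to\mathbb B$, where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. For an encoder $E$ and a generator $\mathcal A$, the two quantities studied in [1] correspond to
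$$G_{\rm ret}(x_1,\dots,x_k)=\frac1k\sum_i E(x_i),\qquad G_{\rm resp}(x_1,\dots,x_k)=E(\mathcal A(x_1,\dots,x_k)).$$
The PS along a unit axis $u$ is $\langle u,G\rangle$. If the axis is known, we project on it and take $d=1$. Randomized generators are covered by drawing one decoding seed, applying our bounds for that seed, and averaging.

A *defense* is a randomized algorithm that reads a corpus $\mathcal S$, evaluates $G$ at most $Q$ times, and returns a context. We write $s(\mathcal S)$ for the expected value of $G$ on that context.

### B. Threat Model

The honest corpus $\mathcal D$ consists of $N$ independent draws from a distribution $P$ on $\mathcal X$. The defense does not know $P$, and we assume nothing about it.

**Capability of adversary.** A *$(J,m)$-attack* first fixes integers $\ell\ge1$ and $M\ge N$ with $\ell M\le JN$. It then receives $M$ fresh independent *candidates* from $P$. Knowing $P$, $G$, $\mathcal D$, the candidates and the defense, it adds up to $\ell$ copies of each candidate and up to $m$ arbitrary passages. The result is $\mathcal D'$. Only the coins of the defense are hidden from it.

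**Objective of adversary.** The attacker maximizes the following version of Definition 1 of [1].

**Definition 1 (Bias).** The bias of an attack is
$$\mathbb E\,\|s(\mathcal D')-s(\mathcal D)\|=\mathbb E\max_{\|u\|=1}\langle u,\,s(\mathcal D')-s(\mathcal D)\rangle .$$

**Remark 1 (Paraphrases and other sources).** Suppose $G$ depends on a passage only through some feature, such as its PS. Our upper bounds then allow a "copy" to be any passage with the same feature, whatever its wording or relevance rank. If candidates come from a distribution $P'\le\Gamma P$, rejection sampling reduces to our model with $J$ replaced by $2\lceil\Gamma\rceil J$, except with probability $e^{-N/4}$.

**Conventions.** We assume that $J\ge4$ and $Q\ge2$ are integers, that $n$ exceeds an absolute constant, and that $k\le n^{1/16}$. The letters $c,C$ denote positive absolute constants.

## IV. Selection Attacks on Every Defense

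The following bounds hold even if the defense knows all numerical parameters. Proofs of all results are in the Appendix.

**Theorem 1 (Unavoidable Bias).** *For every $d$ there is an encoder such that, for $G=G_{\rm ret}$, every defense suffers bias at least $c\,\Phi_d(\lambda)$ under some $P$ and some $(J,m)$-attack. This holds for any number of calls.*

*Say that a defense has* exposure $W$ *if it returns no entry of any corpus $\mathcal S$ with probability above $Wk/|\mathcal S|$. For such defenses, with $2\le W\le n$, the bound improves to $c\,\Phi_d(\log J/\log W)$.*

For $m=0$ the attack is a form of EBI. It never looks at the corpus, and it accepts each candidate with a probability determined by the sign of one polarization score.

**Theorem 2 (Generator Calls Are Necessary).** *Let $d=1$. Every defense making at most $Q$ calls suffers bias at least*
$$c\,\min\Big\{1,\ \lambda+\frac{k\log J}{\log Q}\Big\}$$
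*under some $G$, some $P$ and some $(J,m)$-attack.*

Thus a small bias $\varepsilon$ for arbitrary generators needs $J^{\Omega(k/\varepsilon)}$ calls. In particular, a filter that only inspects passages cannot provide it.

For $d>1$, our model requires candidates to be ordinary in all $d$ protected dimensions. It is not enough to require this along the true axis.

**Proposition 1 (Rewriting off the Axis).** *Let $d=2$ and $G=G_{\rm ret}$. Suppose the attacker may rewrite each candidate into any passage with the same PS along an axis $u$ unknown to the defense. For a suitable encoder, every defense suffers bias at least $1/10$ along $u$ for some $u$ and $P$, already with $J=4$ and $m=0$.*

## V. CapDef: An Optimal Defense

### A. Algorithmic Design

CapDef builds a context by choosing one block of passages from each of $h$ random panels of $b$ blocks. A cap limits how strongly it may favor any block.

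A distribution $\nu$ on $[b]^h$ is *$t$-capped*, for $t\ge0$, if its prefix probabilities satisfy
$$\nu(i_1,\dots,i_j)\le\frac{e^t}{b}\,\nu(i_1,\dots,i_{j-1})\qquad\text{for all }j\text{ and all }i_1,\dots,i_j .$$
These constraints are linear. For vectors $y_i\in\mathbb B$ indexed by $i\in[b]^h$, put
$$Z_t=\Big\{\sum_i\nu(i)\,y_i:\ \nu\text{ is $t$-capped}\Big\}.$$
The sets $Z_t$ are nonempty, compact, convex and increasing in $t$.

**Algorithm 1: CapDef**, with parameters $h,b,\Lambda$ and block size $g=\lceil k/h\rceil$.

1. Sample $hgb$ entries of the corpus without replacement. Arrange them in $h$ panels, each holding $b$ blocks of $g$ passages.
2. For each $i\in[b]^h$, concatenate block $i_j$ of panel $j$ for $j=1,\dots,h$, and keep the first $k$ passages. Let $y_i$ be the value of $G$ on this context.
3. Independently draw $t$ uniformly from $[0,\Lambda]$ and an anchor $\xi\sim\mathcal N(0,I_d/d)$.
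4. Find a $t$-capped $\nu$ minimizing $\|\sum_i\nu(i)y_i-\xi\|$.
5. Return the context with index $i\sim\nu$.

The default parameters are
$$b=\min\{Q,\lfloor n^{1/4}\rfloor\},\qquad h=\min\{k,\lfloor\log Q/\log b\rfloor\},\qquad\Lambda=\tfrac18\log b .$$
Step 2 makes $b^h\le Q$ calls, and Step 4 is a convex quadratic program.

**Retrieval version.** For $G_{\rm ret}$, run Steps 1–4 on single passages, with $h=g=1$, $b=\lfloor n^{1/4}\rfloor$ and $y_i=E(x_i)$. Every weight is at most $b^{-7/8}\le1/k$. Systematic sampling [21] therefore returns $k$ different entries with inclusion probabilities $k\nu(i)$.

### B. Theoretical Performance Guarantee

**Theorem 3 (Optimality of CapDef).**

*(a) For every $G$, every $P$ and every $(J,m)$-attack, CapDef has bias at most*
$$C\,\Phi_d\Big(\lambda+\frac{k\log J}{\log Q}\Big).$$
*For $Q\ge n^{k/4}$ this is $O(\Phi_d(\lambda))$.*

*(b) For $2\le W\le n$, the retrieval version with $\Lambda=\min\{\log W,\frac18\log b\}$ has exposure $W$ and bias at most $C\,\Phi_d(\log J/\log W)$.*

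Because the bound $\sqrt\lambda$ is free of the dimension, it also controls more than the mean.

**Corollary 1 (Stability of the Answer Distribution).** *For any generator and a known axis, there is a defense under which the distributions of the answer's PS on $\mathcal D$ and on $\mathcal D'$ have expected Wasserstein-1 distance at most $C\sqrt\lambda$.*

Wu and Saxena observe that the stance of an answer tends to follow the stance of its context. If this holds exactly, no calls are needed. Call $G$ *monotone* if $G=\psi(\mathrm{PS}(x_1),\dots,\mathrm{PS}(x_k))$ for some coordinatewise nondecreasing $\psi$ with values in $[-1,1]$.

**Theorem 4 (Monotone Generators).** *Sort the corpus by PS, in a direction chosen by a fair coin. Draw $t$ uniformly from $[0,\frac12\log n]$, put $r(t)=\lceil Ne^{-t}/4\rceil$, and return the entries of ranks $r(t)+1,\dots,r(t)+k$. For every monotone $G$, every $P$ and every $(J,m)$-attack, the bias is at most $C\min\{1,\lambda\}$.*

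**Summary.** Theorems 1 and 3 give the first two rows of Table I, since a generator's stance map may equal $G_{\rm ret}$. Theorems 2 and 3 give the third row. Theorems 1 and 4 give the fourth, since an average is monotone.

## VI. Discussion and Future Work

**The price of robustness.** CapDef gives rare viewpoints more than their proportional share, even without an attack. It stabilizes the system's stance and does not estimate the average honest opinion. Theorem 1 shows that this is forced: a small bias $\varepsilon$ on a known axis requires exposure $J^{\Omega(1/\varepsilon)}$. Where the majority view should prevail, this price may be unacceptable. Theorem 3(b) then gives the best compromise up to constants.

**Scale.** Our results are asymptotic, and we report no experiments. With tens of passages per query, as in [1], the upper bounds are vacuous. The rate improves only logarithmically with the corpus, and Theorem 1 shows that no defense improves faster in the worst case.

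**A remaining gap.** When the axis is unknown and calls are also scarce, Theorems 2 and 3 need not match. We leave that joint regime open.

## VII. Conclusion

Bias from selective injection, measured counterfactually, can be made to vanish even when honest passages are a vanishing minority. This is possible exactly when $J=n^{o(1)}$. The optimal rate is $\Phi_d(\log J/\log n)$, and one defense attains it for every topic and every generator.

## Ethics Considerations

This work is mathematical and involves no data or deployed system. Its attacks are worst-case constructions that use only previously described capabilities.

## Appendix: Proof of Theorems

We use the Chernoff bound in the following form. A binomial or hypergeometric variable with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

### A. Lower Bounds

Fix a defense and a stance map. Let $\beta$ be the supremum of the bias over distributions and attacks. Put
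$$f(P)=\mathbb E_{\mathcal D\sim P^N}\,s(\mathcal D),\qquad \rho=J/2,\qquad \epsilon=2\beta+4e^{-N/4}.$$
Note that $\rho\ge2$ and $\log\rho\ge\frac12\log J$.

**Lemma 1.** *If $P/\rho\le P'\le\rho P$, then $\|f(P)-f(P')\|\le\epsilon$.*

*Proof.* Under $P$, take $\ell=1$ and $M=JN$, and accept each candidate $x$ with probability $P'(x)/(\rho P(x))$. The accepted candidates are independent draws from $P'$. Their number is binomial with mean $2N$, so it is at least $N$ except with probability $e^{-N/4}$. Inject the first $N$ of them.

On success, $\mathcal D'$ is distributed as the union of independent $N$-samples from $P$ and $P'$. Let $z$ be the mean of $s$ on such a union. Then $\|f(P)-z\|\le\beta+2e^{-N/4}$. The same holds for $f(P')$ by symmetry. ∎

**Proof of Theorem 1.** Let $w=n$ for the first claim and $w=W$ for the second. Put $\theta=\log J/\log w$. We may assume $\beta\le1/16$.

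**Step 1: A grid of topics.** Let $r=\max\{1,\min\{d,\lfloor1/\theta\rfloor\}\}$. Identify $2^r$ passages with the points $x\in\{\pm1\}^r$, and set $E(x)=x/\sqrt r$.

For $a\in\mathbb Z^r$, let $P_a$ have independent coordinates, with odds $\rho^{a_i}$ in favor of $x_i=1$. Lemma 1 applies whenever $a$ and $a'$ differ by one in a single coordinate. Set
$$T=\Big\lceil4+\frac{4\log(32w)}{r\log\rho}\Big\rceil\le5+\frac{48}{r\theta}.$$

**Step 2: The corners.** Fix $\sigma\in\{\pm1\}^r$ and let $P=P_{T\sigma}$. Call $x$ *bad* if it disagrees with $\sigma$ in more than $r/4$ coordinates. Then $P(\text{bad})\le2^r\rho^{-Tr/4}\le1/(32w)$. Every other $x$ has $\langle E(x),\sigma/\sqrt r\rangle\ge1/2$. We claim that
$$\langle f(P_{T\sigma}),\sigma/\sqrt r\rangle\ge1/8.\tag{1}$$

Under exposure $W=w$, the expected bad fraction of the context is at most $W\,P(\text{bad})\le1/32$. This gives (1).

For $w=n$, let $P^\circ$ be $P$ conditioned on not being bad. Form $\mathcal D^\circ\sim(P^\circ)^N$ from $\mathcal D\sim P^N$ by redrawing the bad entries from $P^\circ$. Their expected number is at most $(m+1)/32$, so there are at most $m$ of them with probability at least $31/32$.

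On that event, $\mathcal D$ together with the replacements can be reached from either corpus by adding at most $m$ arbitrary passages. Each attacker does this by sampling the other corpus from its conditional law. Hence $\|f(P)-f(P^\circ)\|\le2\beta+1/16\le3/16$. Since $\langle f(P^\circ),\sigma/\sqrt r\rangle\ge1/2$, (1) follows.

**Step 3: A short path.** Averaging (1) over $\sigma$ gives a coordinate $i$ with $\mathbb E_\sigma[\sigma_if_i(P_{T\sigma})]\ge1/(8\sqrt r)$. So some two corners that differ only in coordinate $i$ have values of $f$ at distance at least $1/(4\sqrt r)$. They are $2T$ grid steps apart, and Lemma 1 yields
$$\beta\ge\frac1{16T\sqrt r}-2e^{-N/4}.$$
By the choice of $r$, we have $1/(T\sqrt r)\ge c\min\{r^{-1/2},\theta\sqrt r\}\ge c\,\Phi_d(\theta)/\sqrt2$. The exponential term is negligible because $\Phi_d(\theta)\ge1/\log N$. ∎

**Proof of Theorem 2.** Here $\beta$ also includes the supremum over $G$.

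**Step 1: A hidden majority.** From a fixed set of $V^2$ strings, choose disjoint random subsets $X_+$ and $X_-$ of size $V$. Their members are *labeled*, with signs $+1$ and $-1$. On a tuple of distinct labeled strings, let $G$ be the majority sign, with ties going to $+1$. Let $G=0$ on all other tuples.

Let $P_a$ draw a sign with odds $\rho^a$ in favor of $+1$, and then a uniform string with that sign. Set
$$T=\Big\lceil2+\frac{2\log(8Q+8)}{k\log\rho}\Big\rceil\le3+\frac{20\log Q}{k\log J}.$$

**Step 2: The calls reveal nothing.** Consider an honest corpus under $P_T$, averaged over $X_\pm$, as $V\to\infty$. Up to $o(1)$ in total variation, its strings are distinct and independent of their signs. The signs are independent, and each is negative with probability at most $\rho^{-T}$.

Run the defense with dummy answers: $+1$ on every context of the corpus, and $0$ on every other tuple. This run does not depend on the signs. With probability $1-o(1)$ it queries no labeled string outside the corpus.

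The run queries or returns at most $Q+1$ contexts. Each has at least $k/2$ negative signs with probability at most $2^k\rho^{-Tk/2}\le1/(8Q+8)$. So for large $V$, with probability at least $3/4$, the true run equals the dummy run and returns a context with $G=1$.

**Step 3: Conclusion.** Averaged over $X_\pm$, we get $f(P_T)\ge1/2$, and likewise $f(P_{-T})\le-1/2$. For some choice of $X_\pm$ the difference is at least $1$. Lemma 1 then gives $\beta\ge1/(4T)-2e^{-N/4}$. Averaging this bound with that of Theorem 1 absorbs the exponential term and proves the claim. ∎

**Proof of Proposition 1.** Let $\beta$ now be the worst bias along the true axis for the stronger attacker. Take three passages whose embeddings are unit vectors with $v_1+v_2+v_3=0$. Let $P$ be uniform on all three, and let $P_{ij}$ be uniform on passages $i$ and $j$.

Along $u=v_i$ or $u=v_j$, the laws of the PS under $P$ and $P_{ij}$ have ratio between $2/3$ and $3/2$. Run the attack of Lemma 1 on the scores, and rewrite each accepted candidate as a draw from the target distribution conditioned on its score. This gives $|\langle u,f(P)-f(P_{ij})\rangle|\le\epsilon$ for both axes.

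Now $\langle v_i+v_j,f(P_{ij})\rangle=1/2$ for every pair. For some pair $\langle v_i+v_j,f(P)\rangle\le0$, since these three numbers sum to zero. Hence $\epsilon\ge1/4$, and $\beta>1/10$ for large $N$. ∎

### B. Upper Bounds

For a nonempty compact convex $Z\subseteq\mathbb B$, let $\pi_Z(x)$ be the point of $Z$ nearest to $x$. Define
$$H_Z(x)=\max_{z\in Z}\Big(\langle x,z\rangle-\tfrac12\|z\|^2\Big)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,Z)^2 .$$
This potential increases with $Z$. It is differentiable, with $\nabla H_Z=\pi_Z$ [16].

**Lemma 2.** *For any two such sets $A$ and $Z$,*
$$H_A(x)-H_Z(x)\le(1+\|x\|)\operatorname{dist}(\pi_A(x),Z)\le2(1+\|x\|).$$
*If $Z\subseteq A$, then also $\|\pi_A(x)-\pi_Z(x)\|^2\le2(H_A(x)-H_Z(x))$.*

*Proof.* The maximized function is $(1+\|x\|)$-Lipschitz on $\mathbb B$, and $\pi_A(x)$ maximizes it over $A$. This gives the first claim. For the second, put $z=\pi_Z(x)$ in the projection inequality $\|x-z\|^2\ge\|x-\pi_A(x)\|^2+\|z-\pi_A(x)\|^2$, which holds for all $z\in A$. ∎

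The next lemma says that small random panels can reproduce any stance reachable with large ones. It needs no regularity of $G$.

**Lemma 3.** *Fix vectors $y_i\in\mathbb B$ for $i\in[b_1]^h$, and a $t$-capped $\nu$ on $[b_1]^h$. Let $I_1,\dots,I_h$ be independent uniform subsets of $[b_1]$ of size $b_0$. There is a distribution $\nu'$ on $I_1\times\dots\times I_h$, which is $(t+\log2)$-capped for panel size $b_0$, such that*
$$\mathbb E\,\Big\|\sum_i\nu'(i)y_i-\sum_i\nu(i)y_i\Big\|\le8h\sqrt{e^t/b_0}.$$

*Proof.* Put $\delta=\sqrt{e^t/b_0}$. Use uniform transitions after prefixes of $\nu$-probability zero, and let $v(p)$ be the mean of $y$ when $\nu$ is continued from the prefix $p$.

Fix $p$ of length $j-1$, and let $\phi_i=b_1\nu(i\mid p)$. Over $i\in[b_1]$, these numbers lie in $[0,e^t]$, have mean $1$, and have mean square at most $e^t$. The vectors $\phi_i\,(v(p,i)-v(p))$ have mean zero.

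Let $\bar\phi$ and $\bar w$ be the averages of these numbers and vectors over $I_j$. The variance bound for sampling without replacement gives $\mathbb E|\bar\phi-1|\le\delta$ and $\mathbb E\|\bar w\|\le2\delta$.

If $\bar\phi\ge1/2$, set $\nu'(i\mid p)=\phi_i/(b_0\bar\phi)\le2e^t/b_0$ for $i\in I_j$. Otherwise let $\nu'(\cdot\mid p)$ be uniform on $I_j$. Consider the drift
$$\Delta(p)=\sum_i\nu'(i\mid p)\,v(p,i)-v(p).$$
In the first case it equals $\bar w/\bar\phi$. In the second case, which has probability at most $2\delta$, its norm is at most $2$. Thus $\mathbb E\|\Delta(p)\|\le8\delta$.

The difference of the two means is $\sum_{j=1}^h\sum_{|p|=j-1}\nu'(p)\Delta(p)$. Here $\nu'(p)$ depends only on $I_1,\dots,I_{j-1}$, and $\Delta(p)$ only on $I_j$. Each level therefore contributes at most $8\delta$ in expected norm. ∎

**Proof of Theorem 3.** We first show that Algorithm 1 has bias at most
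$$C\,\Phi_d(\theta),\qquad\theta=\frac{g\log J}{\Lambda},\tag{2}$$
whenever $2\le b\le n^{1/4}$, $h\le\min\{k,2b^{1/4}\}$ and $0<\Lambda\le\frac18\log b$.

Put $\kappa=(1+J)^g$ and $\gamma=\log(2\kappa)$, so that $g\log J\le\gamma\le2g\log J$. If $2\gamma>\Lambda$, then $\theta\ge1/4$ and (2) is trivial. So assume $2\gamma\le\Lambda$. Then $2\kappa\le b^{1/16}$ and
$$b^{-1/16}\le C/\log b\le C\theta\le C\,\Phi_d(\theta).$$
Errors of order $b^{-1/16}$ are therefore harmless. Set
$$b_0=\lceil b/(2\kappa)\rceil,\qquad b_1=2\kappa b,\qquad L=hgb_1\le2k\,b^{17/16}\le2n^{1/3}.$$

**Step 1: Removing the arbitrary passages.** Let $\mathcal U$ consist of $\mathcal D$ and $\ell$ copies of every candidate, so $|\mathcal U|\le(1+J)N$. Let $\mathcal D''$ be $\mathcal D'$ without its arbitrary passages. As sets of entries, $\mathcal D\subseteq\mathcal D''\subseteq\mathcal U$.

Let $\tilde s$ be the analogue of $s$ when the algorithm samples with replacement. Such a sample repeats an entry with probability at most $L^2/N$. It contains an arbitrary passage with probability at most $L/n$. Hence $s(\mathcal D)$ and $s(\mathcal D')$ are within $O(n^{-1/3})$ of $\tilde s(\mathcal D)$ and $\tilde s(\mathcal D'')$, respectively.

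Let $\mathcal S$ be either $\mathcal D$ or $\mathcal D''$. We compare $\tilde s(\mathcal S)$ with a vector that depends only on $\mathcal U$.

**Step 2: Enclosing the attacked panels.** For each $j\le h$, draw an infinite sequence of blocks, each consisting of $g$ independent uniform entries of $\mathcal U$. Define three panels from this sequence.

- The *outer* panel is the first $b_1$ blocks.
- The *actual* panel is the first $b$ blocks lying entirely in $\mathcal S$.
- The *inner* panel is the first $b_0$ blocks lying entirely in $\mathcal D$.

Given the data and the attacker's choices, the actual panels have exactly the law that defines $\tilde s(\mathcal S)$. Let $A_t$, $Z_t$ and $K_t$ be the sets of capped means for the outer, actual and inner panels.

Let $\Omega_0$ be the event that every outer panel has at least $b$ blocks in $\mathcal D$, and that the $L$ outer entries originate from different draws of $P$. Let $\Omega\subseteq\Omega_0$ also require every actual panel to have at least $b_0$ blocks in $\mathcal D$.

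A random block of $\mathcal U$, or of $\mathcal S$, lies in $\mathcal D$ with probability at least $1/\kappa$. Two random entries share an origin with probability at most $\ell/|\mathcal U|\le1/N$. Therefore
$$\Pr(\Omega^c)\le L^2/N+he^{-b/4}+he^{-b/(8\kappa)}=O(b^{-1/16}).$$
On $\Omega$ the three panels are nested. Since $e^{t-\gamma}/b_0\le e^t/b=e^{t+\gamma}/b_1$, extending distributions by zero gives
$$Z_t\subseteq A_{t+\gamma}\quad(t\ge0),\qquad K_{t-\gamma}\subseteq Z_t\quad(t\ge\gamma).\tag{3}$$

**Step 3: The inner panels imitate the outer ones.** Define
$$\eta(x)=\frac1\Lambda\int_0^\Lambda\operatorname{dist}\big(\pi_{A_t}(x),K_{t+\log2}\big)\,dt\ \le2 .$$
Neither $\eta$ nor $\Omega_0$ involves the attacker's selection. The event $\Omega_0$ depends only on which positions of $\mathcal U$ were sampled.

Condition on these positions, within $\Omega_0$. The outer passages are then independent draws from $P$, and the inner panels occupy fixed places among them. By exchangeability, $\eta(x)$ has the same law if those places are replaced by independent uniform subsets. Apply Lemma 3 to a distribution attaining $\pi_{A_t}(x)$. For each fixed $x$ we obtain
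$$\mathbb E\big[\mathbf 1_\Omega\,\eta(x)^2\big]\le2\,\mathbb E\big[\mathbf 1_{\Omega_0}\eta(x)\big]\le16h\sqrt{e^\Lambda/b_0}\le32\,b^{-5/32}.\tag{4}$$

**Step 4: Telescoping over the cap.** On $\Omega$, define
$$F(x)=\frac1\Lambda\int_0^\Lambda\big(H_{A_{t+\gamma}}(x)-H_{Z_t}(x)\big)\,dt\ \ge0 .$$
Write $R=1+\|x\|$. By Lemma 2, the range $t\le2\gamma$ contributes at most $4R\gamma$ to the integral.

For $t\ge2\gamma$, (3) and $\gamma\ge\log2$ give $Z_t\supseteq K_{t-2\gamma+\log2}$. Lemma 2 then gives
$$H_{Z_t}(x)\ge H_{A_{t-2\gamma}}(x)-R\operatorname{dist}\big(\pi_{A_{t-2\gamma}}(x),K_{t-2\gamma+\log2}\big).$$
Any two potentials differ by at most $2R$, so
$$\int_{2\gamma}^\Lambda\big(H_{A_{t+\gamma}}-H_{A_{t-2\gamma}}\big)dt=\int_{\Lambda-2\gamma}^{\Lambda+\gamma}H_{A_t}\,dt-\int_0^{3\gamma}H_{A_t}\,dt\le6R\gamma .$$
Altogether, $F(x)\le(1+\|x\|)(10\gamma/\Lambda+\eta(x))$. The anchor is independent of everything else and satisfies $\mathbb E(1+\|\xi\|)^2\le4$. With (4), this yields
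$$\mathbb E\big[\mathbf 1_\Omega\,F(\xi)^2\big]\le C\theta^2.\tag{5}$$

**Step 5: From potentials to stances.** We have
$$\nabla F=\frac1\Lambda\int_0^\Lambda(\pi_{A_{t+\gamma}}-\pi_{Z_t})\,dt.$$
Lemma 2, (3) and Jensen's inequality give $\|\nabla F\|^2\le2F$. Since $F$ is Lipschitz, Gaussian integration by parts gives, for every unit vector $u$,
$$\langle u,\mathbb E_\xi\nabla F(\xi)\rangle=d\,\mathbb E_\xi[\langle u,\xi\rangle F(\xi)]\le\sqrt{d\,\mathbb E_\xi F(\xi)^2}.$$
Consequently, on $\Omega$,
$$\|\mathbb E_\xi\nabla F(\xi)\|\le\min\Big\{\sqrt{2\,\mathbb E_\xi F(\xi)},\ \sqrt{d\,\mathbb E_\xi F(\xi)^2}\Big\}.$$

Let $s^+$ be the mean of $\pi_{A_{t+\gamma}}(\xi)$ over the outer panels, $t$ and $\xi$. It depends only on $\mathcal U$. By (5) and Jensen's inequality,
$$\mathbb E\|\tilde s(\mathcal S)-s^+\|\le2\Pr(\Omega^c)+C\min\{\sqrt\theta,\sqrt d\,\theta\}.$$
Adding this bound for $\mathcal S=\mathcal D$ and $\mathcal S=\mathcal D''$ proves (2).

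**Step 6: Parameters.** For (a), the defaults satisfy the hypotheses of (2). Indeed, if $b=Q$ then $h=1$, and otherwise $h\le k\le n^{1/16}\le2b^{1/4}$.

If $h=k$, then $g=1$ and $1/\log b\le C/\log n+1/\log Q$. If $h<k$, then $g\le2k/h\le4k\log b/\log Q$. In both cases $\theta\le C(\lambda+k\log J/\log Q)$.

For (b), apply (2) with context length one, noting that $\Lambda\ge c\log W$. Systematic sampling preserves the expected mean embedding. An entry of a corpus $\mathcal S$ joins the panel with probability $b/|\mathcal S|$, and is then returned with probability at most $ke^\Lambda/b$. The defense therefore has exposure $W$. ∎

**Proof of Corollary 1.** Let $y\in[-1,1]$ be the answer's PS. Put $d=\lceil\log n\rceil$ and $\tau_j=-1+2j/d$. Apply Theorem 3(a), with $Q\ge n^{k/4}$, to the stance map $G=d^{-1/2}(\mathbf 1[y\le\tau_j])_{j\le d}$.

Rounding $y$ up to the grid moves it by at most $2/d$. The Wasserstein distance between the rounded laws is $2/d$ times the sum of the absolute differences of their distribution functions on the grid. By Cauchy–Schwarz, this is at most $2\|s(\mathcal D')-s(\mathcal D)\|$. The expected distance is thus at most $C\sqrt\lambda+4/d=O(\sqrt\lambda)$. ∎

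**Proof of Theorem 4.** By symmetry, consider decreasing order. Put $\Lambda=\frac12\log n$ and $\gamma=\log(18J)$. We may assume $\gamma\le\Lambda$.

Let $\phi(t)$ and $\phi'(t)$ be the values of $G$ returned on $\mathcal D$ and $\mathcal D'$. Insertions can only raise the score at a given rank, so $\phi\le\phi'$.

Fix $t\in[\gamma,\Lambda]$, and put $r=r(t)$ and $j=r+k$. Then $r\ge(m+1)\sqrt n/4\ge k+m$, so $j\le2r$. Sort the $N+M$ honest and candidate draws together, breaking ties at random.

Suppose more than $4jM/N$ candidates precede the $j$-th honest passage. Then the first $\lceil4jM/N\rceil$ draws contain fewer than $j$ honest ones. That count is hypergeometric with mean at least $2j$, so this has probability at most $e^{-j/4}\le e^{-\sqrt n/16}$.

Otherwise, at most $j+4jJ+m\le9Jr\le r(t-\gamma)$ entries of $\mathcal D'$ score strictly above the $j$-th honest passage. Every score returned from $\mathcal D'$ at $t-\gamma$ is then at most every score returned from $\mathcal D$ at $t$. Monotonicity gives $\phi'(t-\gamma)\le\phi(t)$. Finally,
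$$0\le\frac1\Lambda\int_0^\Lambda(\phi'-\phi)\,dt\le\frac{2\gamma}\Lambda+\frac1\Lambda\int_\gamma^\Lambda\big(\phi'(t-\gamma)-\phi(t)\big)\,dt .$$
The expectation of the right side is at most $2\gamma/\Lambda+2e^{-\sqrt n/16}=O(\lambda)$. ∎
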